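\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\nex}{\overline{\mathcal{E}}}
\newcommand{\veps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\tr}{\operatorname{tr}}
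\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dens}{\operatorname{dens}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Lower bounds for the quadratic strong law in Gaussian bifurcating autoregressive processes with missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the quadratic strong law of least squares can be improved for a stable asymmetric bifurcating autoregressive process (BAR) with Gaussian noise of variance $\sigma^2$. The process is observed on an independent supercritical two-type Galton-Watson tree with positive mean matrix, on the non-extinction set. For almost every parameter, we find the smallest constant that any estimator can achieve. It lies in $(2\sigma^2,4\sigma^2]$. When cells are missing with positive probability, we find the exact Hausdorff and packing dimension of the largest parameter sets on which a given improvement holds almost surely. For uncorrelated sisters, the constant $\sigma^2s$ is attainable on a set of dimension $s$, and on no set of larger dimension. On the complete tree, this dimension law fails for every non-integer $s\in(0,4)$.
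\end{abstract}

\section{Introduction}

A bifurcating autoregressive process (BAR) describes a quantity measured along a cell lineage. Cell $k$ has daughters $2k$ and $2k+1$, and each daughter receives an affine function of the value of her mother, plus noise. The model is due to Cowan and Staudte \cite{CS}. Guyon \cite{Guy} studied the asymmetric version, which has a parameter $\theta\in\dR^4$. Bercu, de Saporta and G\'egout-Petit \cite{BSG} analyzed it by martingale methods, and Delmas and Marsalle \cite{DM} allowed cells to die.

De Saporta, G\'egout-Petit and Marsalle \cite{SGM} let the observed cells form a two-type Galton-Watson tree with growth rate $\pi\in(1,2]$. The value $\pi=2$ corresponds to complete data. They prove a quadratic strong law (QSL): the normalized squared errors of least squares, averaged over the generations, converge almost surely on the non-extinction set. The limit is $4\sigma^2$, where $\sigma^2$ is the noise variance (see Remark~\ref{misprint}). Similar laws have since been obtained for random coefficients \cite{SGM2,Bla}. Each of these results concerns a particular estimator.

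We ask what an arbitrary estimator can achieve. At a single parameter value the constant can be brought down to zero, as in Hodges' example. A complete answer must therefore relate the size of the improvement to the size of the set where it holds. Our answer is simplest for Gaussian noise with uncorrelated sisters, which we assume in this summary. Let $0<s\le4$.
\begin{itemize}
\item Outside a parameter set of zero $s$-dimensional Hausdorff measure, the lower limit in the QSL of any estimator is at least $4\sigma^2(\pi^{s/4}-1)/(\pi-1)$. In particular, $4\sigma^2$ is optimal for almost every $\theta$.
\item If $\pi<2$, the parameters at which the upper limit is almost surely at most $\sigma^2s$ form a set of packing dimension at most $s$. One estimator attains Hausdorff dimension $s$ for all $s$ simultaneously.
\item If $\pi=2$, this dimension bound fails for every non-integer $s$. As $s\to0$, the best constant on sets of Hausdorff dimension greater than $s$ is equivalent to $\sigma^2s\log2$.
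\end{itemize}
The reason for the dichotomy is that the QSL examines an estimator only at geometrically spaced sample sizes. On the complete tree, a Cantor set can be tuned to these sizes, so that the large errors would occur between two generations. With missing data the sizes are asymptotic to $V\pi^n$, where $V$ is random, and no set can be tuned to all the values of $V$.

Sets of superefficiency have been studied since Le Cam; see Vovk \cite{Vovk}, who also points out the role of sparse sequences of sample sizes. For cumulative losses, lower bounds valid at almost every parameter are due to Rissanen \cite{Ris}, Barron and Hengartner \cite{BH}, and Ploberger and Phillips \cite{PP}. The case $s=4$ of our first bound belongs to this family. The closest works are those of Takahashi \cite{Tak}, who relates coding redundancy to Hausdorff dimension, and of Wu and Verd\'u \cite{WV}. The latter relate the Bayes risk in a Gaussian location model to the information dimension of the prior, and show that the normalized risk oscillates for Cantor priors. These results concern code lengths or expected risks, and do not give the best almost sure constant along geometric sample sizes. To our knowledge, the dimension law for the QSL and its dependence on missing data are new. Other borrowed ideas are credited where they are used.

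Section~\ref{model} presents the model, and Section~\ref{results} the estimators and the main results. Sections~\ref{mart} to~\ref{cantor} contain the tools, which are assembled in Section~\ref{proofs}.

\section{Joint model}\label{model}

\subsection{Bifurcating autoregressive processes}

For $k\ge1$, let
\[
X_{2k}=a+bX_k+\veps_{2k},\qquad X_{2k+1}=c+dX_k+\veps_{2k+1},
\]
with $\dE[X_1^8]<\infty$. The parameter $\theta=(a,b,c,d)^t$ belongs to the open set $\Theta=\{0<\max(|b|,|d|)<1\}$. Write $\dG_n=\{2^n,\dots,2^{n+1}-1\}$, $\dT_n=\dG_0\cup\dots\cup\dG_n$, $\cF_n=\sigma\{X_k,k\in\dT_n\}$ and $\beps_k=(\veps_{2k},\veps_{2k+1})^t$. The noise hypotheses of \cite{SGM} are the following.
\begin{description}
\item[(HN.1)] For $k\in\dG_n$, $\dE[\beps_k|\cF_n]=0$. For $j\in\{1,2,4\}$, there are constants $|\rho_j|<\mu_j<\infty$ such that $\dE[\veps_{2k}^{2j}|\cF_n]=\dE[\veps_{2k+1}^{2j}|\cF_n]=\mu_j$ and $\dE[(\veps_{2k}\veps_{2k+1})^j|\cF_n]=\rho_j$.
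\item[(HN.2)] Given $\cF_n$, the pairs $\beps_k$, $k\in\dG_n$, are independent.
\end{description}
Set $\sigma^2=\mu_1$, $\rho=\rho_1$ and $r=\rho/\sigma^2\in(-1,1)$, and let $C$ be the covariance matrix of $\beps_k$. Our lower bounds are proved in the following special case.
\begin{description}
\item[(HG)] The pairs $\beps_k$ are i.i.d.\ with law $\cN(0,C)$, and independent of $X_1$.
\end{description}

\subsection{Observation process}

Let $\delta_k$ be the indicator that cell $k$ is observed, with $\delta_1=1$. Even cells have type $0$ and odd cells type $1$; the ancestor may have either type. A missing cell has no observed daughter. Independently of the other cells, an observed cell of type $i$ has $j_0$ even and $j_1$ odd observed daughters with probability $p^{(i)}(j_0,j_1)$, where $j_0,j_1\in\{0,1\}$. Let $P=(p_{ij})$ be the mean matrix and $\cO=\sigma\{\delta_k,k\ge1\}$.
\begin{description}
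\item[(HO)] The entries of $P$ are positive, and its dominant eigenvalue satisfies $\pi>1$.
\item[(HI)] The observation process is independent of $X_1$ and of the noise.
\end{description}
By the Perron-Frobenius theorem, $\pi\le2$, with equality if and only if almost surely no cell is missing.

Let $\dG_n^*$ and $\dT_n^*$ be the observed parts of $\dG_n$ and $\dT_n$, and let $Z_n=(Z_n^0,Z_n^1)$ count $\dG_n^*$ by type. By \cite[Chapter~II]{Har}, $\pi^{-n}Z_n\to Wz$ a.s.\ and in $L^2$, where $z=(z^0,z^1)$ is the positive left eigenvector of $P$ with $z^0+z^1=1$. The non-extinction set $\nex$ has positive probability and coincides a.s.\ with $\{W>0\}$. Hence
\[
t_n:=|\dT_{n-1}^*|\quad\text{satisfies}\quad \pi^{-n}t_n\longrightarrow V:=\frac{W}{\pi-1}\quad\text{a.s.}
\]
If $\pi=2$, then $V=1$.

\subsection{Known asymptotic results}

We use the following facts from \cite[Theorem~3.3 and Propositions~4.2, 6.3, 6.5, 6.6]{SGM}. Continuity follows from the explicit formulas given there.

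\begin{Proposition}\label{known}
Under \emph{(HN.1), (HN.2), (HO)} and \emph{(HI)}, one has a.s.\ on $\nex$, for $i\in\{0,1\}$,
\begin{gather*}
\frac1{t_n}\sum_{k\in\dT_{n-1}}\delta_{2k+i}\begin{pmatrix}1&X_k\\X_k&X_k^2\end{pmatrix}\to L^i,\\
\frac1{t_n}\sum_{k\in\dT_{n-1}}\delta_{2k}\delta_{2k+1}\begin{pmatrix}1&X_k\\X_k&X_k^2\end{pmatrix}\to L^{0,1}.
\end{gather*}
The limits are deterministic and continuous in $\theta\in\Theta$, and $\Sigma=\diag(L^0,L^1)$ is positive definite. The residual estimators $\widehat\sigma_n^2$ and $\widehat\rho_n$ of \cite{SGM} converge to $\sigma^2$ and $\rho$ a.s.\ on $\nex$.
\end{Proposition}

\section{Estimation}\label{results}

\subsection{Definition of the estimators}

The matrix $C$, the law of $X_1$ and the law of the observation process are fixed, and $\dP_\theta$ denotes the law of the observed data. Let $\cF_n^{\cO}=\cO\vee\sigma\{\delta_kX_k,k\in\dT_n\}$. An \emph{estimator} is any sequence $\tilde\theta=(\tilde\theta_n)$ of $\cF_n^{\cO}$-measurable vectors of $\dR^4$. It may use the whole genealogy and all the fixed quantities. With $\|x\|_A^2=x^tAx$, the quantity appearing in the QSL is
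\[
Q_n(\tilde\theta)=\frac1n\sum_{\ell=1}^nt_\ell\,\|\tilde\theta_\ell-\theta\|_{\Sigma}^2 .
\]

Let $\Phi_k=I_2\otimes(1,X_k)^t$ and $Y_k=(X_{2k},X_{2k+1})^t$, so that $Y_k=\Phi_k^t\theta+\beps_k$. For $|u|<1$, set
\[
\Psi(u)=\frac1{1-u^2}\begin{pmatrix}u^2&-u\\-u&u^2\end{pmatrix},\qquad
\Omega_k(u)=\diag(\delta_{2k},\delta_{2k+1})+\delta_{2k}\delta_{2k+1}\Psi(u),
\]
\[
\theta_n(u)=\Big(\sum_{k\in\dT_{n-1}}\Phi_k\Omega_k(u)\Phi_k^t\Big)^{-1}\sum_{k\in\dT_{n-1}}\Phi_k\Omega_k(u)Y_k .
\]
The least squares estimator of \cite{SGM} is $\widehat\theta_n=\theta_n(0)$. We also use the generalized least squares estimator $\check\theta_n=\theta_n(\widehat\rho_n/\widehat\sigma_n^2)$, which is classical for seemingly unrelated regressions \cite{Zel}. Both are set to $0$ when undefined.

The information matrix per observed cell is
\[
J=\sigma^{-2}\big(\Sigma+\Psi(r)\otimes L^{0,1}\big).
\]
It is positive definite because $\Omega_k(r)\ge\Omega_k(0)/2$. Inequalities between symmetric matrices refer to their quadratic forms. Let $0<\lambda_1\le\dots\le\lambda_4$ be the eigenvalues of $J^{-1}\Sigma$, which depend on $\theta$. For $0\le s\le4$, define
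\[
\Lambda_\theta(s)=\min\sum_{i=1}^4\lambda_is_i,\qquad
\underline\Lambda_\theta(s)=\min\sum_{i=1}^4\lambda_i\frac{\pi^{s_i}-1}{\pi-1},
\]
where both minima are over $(s_i)\in[0,1]^4$ with $\sum s_i=s$.

Both functions are strictly increasing and equal $\tr(J^{-1}\Sigma)$ at $s=4$. The first one is convex and piecewise linear, with successive slopes $\lambda_1,\dots,\lambda_4$. Moreover,
\begin{equation}\label{kappa}
\kappa_\pi\Lambda_\theta\le\underline\Lambda_\theta\le\Lambda_\theta,\qquad\text{where}\quad\kappa_\pi=\frac{\log\pi}{\pi-1}<1 .
\end{equation}
If $\rho=0$, then $\Lambda_\theta(s)=\sigma^2s$ and $\underline\Lambda_\theta(s)=4\sigma^2(\pi^{s/4}-1)/(\pi-1)$.

\subsection{Main results}

We begin with the constant that can be reached at every parameter.

\begin{Theorem}\label{thGLS}
Under \emph{(HN.1), (HN.2), (HO)} and \emph{(HI)}, for every $\theta\in\Theta$,
\[
Q_n(\widehat\theta)\to4\sigma^2\quad\text{and}\quad Q_n(\check\theta)\to\Lambda_\theta(4)\qquad\text{a.s.\ on }\nex .
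\]
One has $2\sigma^2<\Lambda_\theta(4)\le4\sigma^2$, with equality on the right if $\rho=0$ or $\pi=2$. The infimum of $\Lambda_\theta(4)/\sigma^2$ over all models is $2$.
\end{Theorem}

The next bound holds for every estimator and along every subsequence. We write $\cH^s$ for the $s$-dimensional Hausdorff measure, and $\dim_H\le\dim_P$ for the Hausdorff and packing dimensions.

\begin{Theorem}\label{thlow}
Assume \emph{(HG), (HO)} and \emph{(HI)}. Let $\tilde\theta$ be an estimator and $0<s\le4$. For $\cH^s$-almost every $\theta\in\Theta$,
\[
\liminf_{n\to\infty}Q_n(\tilde\theta)\ge\underline\Lambda_\theta(s)\qquad\dP_\theta\text{-a.s.\ on }\nex .
\]
In particular, for Lebesgue-almost every $\theta$, this lower limit is at least $\Lambda_\theta(4)$.
\end{Theorem}

Our main result is the exact dimension law with missing data. Define
\[
S(\tilde\theta,s)=\Big\{\theta\in\Theta:\ \limsup_{n\to\infty}Q_n(\tilde\theta)\le\Lambda_\theta(s)\quad\dP_\theta\text{-a.s.\ on }\nex\Big\}.
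\]

\begin{Theorem}\label{thdim}
Assume \emph{(HG), (HO), (HI)} and $\pi<2$.
\begin{description}
\item[(i)] For every estimator and every $0\le s\le4$, one has $\dim_PS(\tilde\theta,s)\le s$.
\item[(ii)] There is an estimator such that $S(\tilde\theta,4)=\Theta$ and
\[
\dim_HS(\tilde\theta,s)=\dim_PS(\tilde\theta,s)=s\qquad\text{for all }0<s\le4 .
\]
\end{description}
\end{Theorem}

The last result shows that (i) needs both the missing data and the almost sure requirement in the definition of $S$.

\begin{Theorem}\label{thres}
Assume \emph{(HG), (HO)} and \emph{(HI)}, and let $s\in(0,4)$ be non-integer. There exist an estimator $\tilde\theta$, a compact set $\cK\subset\Theta$ with $\dim_H\cK>s$, a number $\kappa(s)<1$ and an event $\cB\in\cO$, $\cB\subset\nex$, of positive probability, such that for all $\theta\in\cK$,
\[
\limsup_{n\to\infty}Q_n(\tilde\theta)\le\kappa(s)\Lambda_\theta(s)\qquad\dP_\theta\text{-a.s.\ on }\cB .
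\]
If $\pi=2$, then $\dP(\cB)=1$. One can choose $\kappa(s)\to\kappa_\pi$ as $s\to0$.
\end{Theorem}

By Theorem~\ref{thlow} and (\ref{kappa}), $\kappa(s)$ cannot be smaller than $\kappa_\pi$. Theorem~\ref{thlow} is thus sharp at $s=4$, and sharp to first order as $s\to0$. We do not determine the exact dimension law of the complete tree for intermediate $s$.

\begin{Remark}\label{misprint}
In the arXiv text of \cite{SGM}, Theorem~3.2 displays the limit $4\sigma^2(\pi-1)/\pi$ for $Q_n(\widehat\theta)$. Its proof, through Theorem~4.4 there, gives $4\sigma^2$, and we rederive this value below. The displayed constant is at most $2\sigma^2$. Under \emph{(HG)}, no estimator reaches it outside a Lebesgue-null set.
\end{Remark}

\section{Martingale approach}\label{mart}

Hypotheses (HN.1), (HN.2), (HO) and (HI) are in force from now on. Martingales refer to the filtration $(\cF_n^{\cO})$, and $q=\pi^{-1/2}$. We use the strong law for locally square integrable martingales \cite[Theorem~1.3.15]{Duf}: such a martingale converges where its increasing process is bounded, and is negligible with respect to it elsewhere.

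Set
\[
J_n=\frac1{\sigma^2}\sum_{k\in\dT_{n-1}}\Phi_k\Omega_k(r)\Phi_k^t,\qquad
U_n=\frac1{\sigma^2}\sum_{k\in\dT_{n-1}}\Phi_k\Omega_k(r)Y_k,
\]
and $N_n=U_n-J_n\theta$, with $J_0=0$ and $U_0=0$. Since $\Omega_k(r)C\Omega_k(r)=\sigma^2\Omega_k(r)$, the process $(N_n)$ is a martingale with increasing process $(J_n)$. By Proposition~\ref{known}, $J_n/t_n\to J$ a.s.\ on $\nex$.

\subsection{A weighted quadratic strong law}

\begin{Lemma}\label{weighted}
Let $M_n=\sum_{k\in\dT_{n-1}}\Phi_k\big(u\,\Omega_k(0)+\delta_{2k}\delta_{2k+1}A\big)\beps_k$, where the number $u$ and the $2\times2$ matrix $A$ are fixed. Let $\Gamma$ be the limit of $\langle M\rangle_n/t_n$ on $\nex$, which exists by Proposition~\ref{known}. For every bounded deterministic sequence $(g_\ell)$,
\[
\frac1n\sum_{\ell=1}^ng_\ell\Big(\frac{M_\ell M_\ell^t}{t_\ell}-\Gamma\Big)\to0\qquad\text{a.s.\ on }\nex .
\]
Moreover, $\|M_n\|^2=o(nt_n)$ a.s.\ on $\nex$.
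\end{Lemma}

\begin{pf}
Let $\bar M_n=q^nM_n$ and $\xi_n=q^n(M_n-M_{n-1})$, so that $\bar M_n=q\bar M_{n-1}+\xi_n$. On $\nex$, one has $\dE[\xi_n\xi_n^t|\cF_{n-1}^{\cO}]\to(1-q^2)V\Gamma$. Conditional independence gives
\[
\dE[\|\xi_n\|^4|\cF_{n-1}^{\cO}]=O\Big(\Big(\pi^{-n}\sum_{k\in\dG_{n-1}}(\delta_{2k}+\delta_{2k+1})(1+X_k^2)\Big)^2\Big)=O(1)\quad\text{a.s.}
\]
Consider the martingale differences
\[
\Xi_n=q(\bar M_{n-1}\xi_n^t+\xi_n\bar M_{n-1}^t)+\xi_n\xi_n^t-\dE[\xi_n\xi_n^t|\cF_{n-1}^{\cO}],
\]
and the bounded sequence $G_\ell=\sum_{j\ge0}q^{2j}g_{\ell+j}$. We claim that
\begin{equation}\label{claim}
\|\bar M_n\|^2=o(n)\quad\text{and}\quad\sum_{\ell=1}^nG_\ell\Xi_\ell=o(n)\qquad\text{a.s.}
\end{equation}
To see this, replace $\xi_n$ by $0$ whenever its conditional fourth moment exceeds a level $\tau$. Then $(\bar M_n)$ is bounded in $L^4$ by Minkowski's inequality, and $(\Xi_n)$ is bounded in $L^2$. The Borel-Cantelli lemma and the strong law give (\ref{claim}) for the modified process. The probability that a replacement ever occurs tends to $0$ as $\tau\to\infty$, which proves the claim.

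Now $D_n=\bar M_n\bar M_n^t-V\Gamma$ satisfies $D_n-q^2D_{n-1}=\Xi_n+o(1)$ on $\nex$. Since $g_\ell=G_\ell-q^2G_{\ell+1}$,
\[
\sum_{\ell=1}^ng_\ell D_\ell=\sum_{\ell=1}^nG_\ell(D_\ell-q^2D_{\ell-1})+q^2G_1D_0-q^2G_{n+1}D_n=o(n).
\]
The case $g=1$ gives $\sum_{\ell\le n}\|\bar M_\ell\|^2=O(n)$. We may therefore replace $V\pi^\ell$ by its equivalent $t_\ell$.
\end{pf}

\begin{Corollary}\label{corGLS}
Let $\check e_n=\sqrt{t_n}(\check\theta_n-\theta)$. For every bounded deterministic sequence $(g_\ell)$, a.s.\ on $\nex$,
\[
\sum_{\ell=1}^n\Big\|\check e_\ell-\frac{J^{-1}N_\ell}{\sqrt{t_\ell}}\Big\|^2=o(n),\qquad
\sum_{\ell=1}^ng_\ell(\check e_\ell\check e_\ell^t-J^{-1})=o(n),\qquad\|\check e_n\|^2=o(n).
\]
\end{Corollary}

\begin{pf}
Let $\widehat r_n=\widehat\rho_n/\widehat\sigma_n^2$, which tends to $r$. Then
\[
\check e_n=\frac{J^{-1}+o(1)}{\sqrt{t_n}}\Big(N_n+\sigma^{-2}\sum_{k\in\dT_{n-1}}\delta_{2k}\delta_{2k+1}\Phi_k\big(\Psi(\widehat r_n)-\Psi(r)\big)\beps_k\Big).
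\]
The last sum is a linear combination, with coefficients tending to $0$, of two martingales covered by Lemma~\ref{weighted}. This proves the first assertion. The second follows from the same lemma for $(N_n)$ and the Cauchy-Schwarz inequality. The third follows from the second with $g=1$.
\end{pf}

\subsection{The Gaussian case}

Under (HG), $\dP_\theta$ is defined for all $\theta\in\dR^4$. On $\cF_n^{\cO}$, its density with respect to $\dP_0$ is
\begin{equation}\label{lik}
\cL_n(\theta)=\exp\big(\theta^tU_n-\tfrac12\theta^tJ_n\theta\big).
\end{equation}
Given $\cF_{n-1}^{\cO}$, the increment $N_n-N_{n-1}$ has law $\cN(0,J_n-J_{n-1})$.

For $\varsigma>0$ and $u\ge0$, let $\Upsilon_\varsigma(u)=\int_{|x|\ge u}x^2\,\cN(0,\varsigma^2)(dx)$. We call a real random sequence $(\zeta_\ell)$ \emph{$\varsigma$-normal} if the following holds for every deterministic set of integers $\cI$ having a natural density: a.s.\ on $\nex$,
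\begin{equation}\label{normal}
\frac1n\sum_{\ell\in\cI,\,\ell\le n}\zeta_\ell^2\ind{|\zeta_\ell|\ge u}\to\dens(\cI)\Upsilon_\varsigma(u)\qquad\text{for all }u\ge0 .
\end{equation}
Here $\varsigma$ may be random. By monotonicity in $u$ and continuity of $\Upsilon_\varsigma$, it suffices to check rational $u$. For the same reason, multiplying $(\zeta_\ell)$ by a sequence with a positive limit multiplies $\varsigma$ by that limit.

\begin{Lemma}\label{asclt}
Under \emph{(HG)}, for every nonzero $x\in\dR^4$, the sequence $(x^t\check e_\ell)$ is $\varsigma$-normal with $\varsigma^2=x^tJ^{-1}x$.
\end{Lemma}

\begin{pf}
On an enlarged space, write $N_n-N_{n-1}=(J_n-J_{n-1})^{1/2}\chi_n$ with $(\chi_n)$ i.i.d.\ $\cN(0,I_4)$. Let $\bar\chi_n=q\bar\chi_{n-1}+\sqrt{1-q^2}\chi_n$, started from an independent $\cN(0,I_4)$ vector. On $\nex$, the difference $D_n=q^nN_n-\sqrt VJ^{1/2}\bar\chi_n$ satisfies $D_n=qD_{n-1}+o(\|\chi_n\|)$. Hence $\sum_{\ell\le n}\|D_\ell\|^2=o(n)$. With $\zeta_\ell=x^tJ^{-1/2}\bar\chi_\ell$, Corollary~\ref{corGLS} yields
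\begin{equation}\label{close}
\sum_{\ell=1}^n(x^t\check e_\ell-\zeta_\ell)^2=o(n).
\end{equation}
The sequence $(\zeta_\ell)$ is stationary and Gaussian, with variance $\varsigma^2$ and correlations $q^{|\ell-\ell'|}$. If $\psi$ is Lipschitz, the Hermite expansion shows that the covariances of $\psi(\zeta_\ell)^2$ are $O(q^{|\ell-\ell'|})$. Chebyshev's inequality along the squares, followed by monotonicity, gives
\[
\frac1n\sum_{\ell\in\cI,\,\ell\le n}\psi(\zeta_\ell)^2\to\dens(\cI)\,\dE[\psi(\zeta_0)^2]\qquad\text{a.s.}
\]
By (\ref{close}), the same holds for $x^t\check e_\ell$. It remains to approximate $|y|\ind{|y|\ge u}$ from above and below by nonnegative Lipschitz functions.
\end{pf}

\section{A determinant inequality}\label{det}

Assume (HG) in this section. We first bound from below the regret of any sequential forecast, and then build a forecast from an estimator. This strategy comes from universal coding \cite{Ris,BH}, and the first lemma is a version for our model of the principle in \cite{Tak}.

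\begin{Lemma}\label{frost}
Let $(m_n)$ be a positive $\dP_0$-martingale with mean $1$, and let $s>0$. For $\cH^s$-almost every $\theta\in\Theta$,
\[
\liminf_{n\to\infty}\frac2n\log\frac{\cL_n(\theta)}{m_n}\ge s\log\pi\qquad\dP_\theta\text{-a.s.\ on }\nex .
\]
\end{Lemma}

\begin{pf}
The set of $\theta$ where this fails is Borel, since $\theta\mapsto\dP_\theta$ is a Markov kernel. Suppose that it has positive $\cH^s$ measure. By Frostman's lemma \cite[Theorem~8.8]{Mat}, it carries a probability $\mu$ giving mass $O(\epsilon^s)$, uniformly, to the balls of radius $\epsilon$.

Let $\cL_n(\mu)=\int\cL_n\,d\mu$. Under $\int\dP_\theta\,\mu(d\theta)$, the ratio $m_n/\cL_n(\mu)$ is a positive martingale. It is therefore $\dP_\theta$-a.s.\ bounded for $\mu$-almost every $\theta$. On the other hand, for large $n$ on $\nex$,
\[
\frac{\cL_n(\theta+h)}{\cL_n(\theta)}=\exp\big(h^tN_n-\tfrac12h^tJ_nh\big)\le\exp\big(N_n^tJ_n^{-1}N_n-\tfrac14h^tJ_nh\big).
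\]
Lemma~\ref{weighted} gives $N_n^tJ_n^{-1}N_n=o(n)$, and $\pi^{-n}J_n\to VJ>0$. The bound on balls implies $\int e^{-u\|\vartheta-\theta\|^2}\mu(d\vartheta)=O(u^{-s/2})$. Thus
\[
\cL_n(\mu)\le\cL_n(\theta)\,\pi^{-ns/2}e^{o(n)} .
\]
The inequality of the lemma then holds for $\mu$-almost every $\theta$, a contradiction.
\end{pf}

\begin{Proposition}\label{propdet}
Let $\tilde\theta$ be an estimator, $e_\ell=\sqrt{t_\ell}(\tilde\theta_\ell-\theta)$ and $E_n=n^{-1}\sum_{\ell\le n}e_\ell e_\ell^t$. For $\cH^s$-almost every $\theta\in\Theta$, $\dP_\theta$-a.s.\ on $\nex$, every finite limit point $E$ of $(E_n)$ satisfies
\[
\det\big(I_4+(\pi-1)EJ\big)\ge\pi^s .
\]
\end{Proposition}

\begin{pf}
For a positive definite matrix $H$, set
\[
m_n=\prod_{\ell=1}^{n-1}\int\frac{\cL_{\ell+1}(\vartheta)}{\cL_\ell(\vartheta)}\,\cN(\tilde\theta_\ell,H/t_\ell)(d\vartheta).
\]
By Fubini's theorem, this is a positive $\dP_0$-martingale with mean $1$. Let
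\[
K_\ell=\frac{J_{\ell+1}-J_\ell}{t_\ell},\qquad\xi_{\ell+1}=\frac{N_{\ell+1}-N_\ell}{\sqrt{t_\ell}},\qquad A_\ell=(I_4+HK_\ell)^{-1}.
\]
Under $\dP_\theta$, the conditional law of $\xi_{\ell+1}$ is $\cN(0,K_\ell)$, and $K_\ell\to K=(\pi-1)J$ on $\nex$.

Substitute $\vartheta=\theta+h/\sqrt{t_\ell}$ in the integral. Then $2\log(\cL_{n+1}(\theta)/m_{n+1})$ equals $2\log\cL_1(\theta)$ plus the sum over $\ell\le n$ of
\begin{multline*}
-2\log\int e^{h^t\xi_{\ell+1}-h^tK_\ell h/2}\,\cN(e_\ell,H)(dh)\\
=\log\det(I_4+HK_\ell)+e_\ell^tK_\ell A_\ell e_\ell-2\xi_{\ell+1}^tA_\ell e_\ell-\xi_{\ell+1}^tA_\ell H\xi_{\ell+1}.
\end{multline*}
The third terms sum to a martingale transform with increasing process $O(n\tr E_n)$. The quadratic form in the last term has conditional mean $\tr(K_\ell A_\ell H)$ and a.s.\ bounded conditional variance. By the strong law,
\begin{multline*}
\frac2n\log\frac{\cL_{n+1}(\theta)}{m_{n+1}}=\log\det(I_4+HK)\\
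+\tr\big(K(I_4+HK)^{-1}(E_n-H)\big)+o(1+\tr E_n).
\end{multline*}
Apply Lemma~\ref{frost} simultaneously to all $H$ with rational entries. Every finite limit point $E$ then satisfies, for all these $H$,
\[
\log\det(I_4+HK)+\tr\big(K(I_4+HK)^{-1}(E-H)\big)\ge s\log\pi .
\]
Let $H$ tend to $E$.
\end{pf}

\section{Random sample sizes}\label{random}

\subsection{The support of the limit}

The assumption $\pi<2$ enters only through the next lemma. Regularity properties of the law of $W$ are classical \cite{KS}; we give a direct proof of the one we need.

\begin{Lemma}\label{support}
If $\pi<2$, the support of $V$ contains a half-line $[v,\infty)$ with $v>0$.
\end{Lemma}

\begin{pf}
Let $W^{(i)}$ have the law of $W$ for an ancestor of type $i$, and let $w_i=\dE[W^{(i)}]>0$. Since $w_i=\lim\pi^{-n}\sum_j(P^n)_{ij}$, one has $z^0w_0+z^1w_1=1$. The branching property gives
\begin{equation}\label{branch}
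W=\pi^{-n}\sum_{k\in\dG_n^*}W_k .
\end{equation}
Given the genealogy up to generation $n$, the $W_k$ are independent copies of $W^{(0)}$ or $W^{(1)}$, according to the type of $k$.

Suppose that $W^{(0)}$ and $W^{(1)}$ are both constant, and use (\ref{branch}) with $n=1$. As $\pi>1$, some type $i$ has two observed daughters with positive probability, so $\pi w_i=w_0+w_1$. If the other type $j$ also does, then $w_0=w_1$ and $\pi=2$. Otherwise, as $p_{jj}>0$, a cell of type $j$ can have a single observed daughter of type $j$, and $\pi=1$. Both conclusions are excluded.

Hence, for some $i$, the support of $W^{(i)}$ contains points $u_-<w_i<u_+$. Let $j=1-i$, $u\in[w_i,u_+]$ and $\epsilon>0$. The average of sufficiently many independent copies of $W^{(i)}$ is within $\epsilon$ of $u$ with positive probability: put a suitable proportion of them near $u_+$ and the others near $u_-$. The same holds for $W^{(j)}$ and $w_j$, by the law of large numbers.

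Let $x>0$ be in the support of $W$. For all large $n$, the event $\|\pi^{-n}Z_n-xz\|<\epsilon$ has positive probability. Letting $\epsilon\to0$, we deduce from (\ref{branch}) that $x(z^iu+z^jw_j)$ is in the support. Thus the support contains $[x,(1+z^i(u_+-w_i))x]$ whenever it contains $x$, and the lemma follows by iteration.
\end{pf}

\subsection{Comparison with a Gaussian location model}\label{local}

Fix $\theta_*\in\Theta$. A star indicates a quantity evaluated at $\theta_*$. Choose an invertible matrix $R$ such that
\begin{equation}\label{R}
J_*=R^tR,\qquad\Sigma_*=R^tDR,\qquad D=\diag(\lambda_1^*,\dots,\lambda_4^*).
\end{equation}
For $\beta>1$, let $\cU_\beta\subset\Theta$ be an open ball centered at $\theta_*$, of radius at most $1$, on which
\[
\beta^{-1}J_*<J<\beta J_*\qquad\text{and}\qquad\beta^{-1}\Sigma_*<\Sigma<\beta\Sigma_* .
\]
By the min-max principle, $\beta^{-2}\Lambda_*\le\Lambda_\theta\le\beta^2\Lambda_*$ on $\cU_\beta$.

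Let $\theta$ have a finitely supported law $\mu$, and let $\chi\sim\cN(0,I_4)$ be independent of $\theta$. For $\gamma>0$, define
\[
M_\mu(\gamma)=\dE\big[\operatorname{Cov}(R\theta\,|\,R\theta+\gamma^{-1/2}\chi)\big].
\]
Then $\tr(DM_\mu(\gamma))$ is the Bayes risk for the loss $\|\cdot\|_{\Sigma_*}^2$ in the model $\cN(\theta,(\gamma J_*)^{-1})$. It is nonincreasing in $\gamma$. Comparison with the observation itself shows that the diagonal entries of $\gamma M_\mu(\gamma)$ lie in $[0,1]$.

To compare the BAR process with this model, we stop the data and complete their information to a deterministic level. A scalar form of this reduction appears in \cite{ST}. Put
\[
\epsilon(\tau)=4\,\dE\big[\|\chi\|_D^2\ind{\|\chi\|_D^2>\tau/4}\big],
\]
which tends to $0$ as $\tau\to\infty$.

\begin{Lemma}\label{compare}
Assume \emph{(HG)}. Let $\cB\in\cO$ have positive probability. For every estimator, every $n\ge1$ and all $\gamma,\tau>0$,
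\begin{multline*}
\gamma\tr(DM_\mu(\gamma))\le\epsilon(\tau)\\
+\int\dE_\theta\Big[\min\big(\tau,\gamma\|\tilde\theta_n-\theta\|_{\Sigma_*}^2\big)+\tau\ind{J_n\not\le\gamma J_*}\,\Big|\,\cB\Big]\mu(d\theta).
\end{multline*}
\end{Lemma}

\begin{pf}
We work conditionally on $\cB$, which does not change (\ref{lik}). Let $A=\gamma J_*$ and $\nu=\max\{j\le n:J_j\le A\}$. This is a stopping time, because $(J_j)$ is predictable and nondecreasing.

Add to $\cF_\nu^{\cO}$ an observation $\xi$ with conditional law $\cN((A-J_\nu)\theta,A-J_\nu)$. With $U=U_\nu+\xi$, the likelihood ratio of the enlarged data with respect to $\theta=0$ is
\[
\exp\big(\theta^tU-\tfrac12\theta^tA\theta\big).
\]
It has mean $1$ for all $\theta\in\dR^4$, and $A$ is deterministic. Hence $U\sim\cN(0,A)$ when $\theta=0$, and $Y=A^{-1}U\sim\cN(\theta,A^{-1})$ in general. Since $Y$ is sufficient, every estimator based on the enlarged data has Bayes risk at least $\gamma\tr(DM_\mu(\gamma))$ for the square of the norm $|\cdot|=\sqrt\gamma\,\|\cdot\|_{\Sigma_*}$.

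Let $\theta'=\tilde\theta_n\ind{\nu=n}$, and let $\theta''$ be its projection, for this norm, on the closed ball of center $Y$ and radius $\sqrt\tau/2$. If the ball contains $\theta$, then $|\theta''-\theta|^2\le\min(\tau,|\theta'-\theta|^2)$. Otherwise $|\theta''-\theta|\le2|Y-\theta|$. As $|Y-\theta|$ has the law of $\|\chi\|_D$, the Bayes risk of $\theta''$ is at most the stated bound.
\end{pf}

\section{Two Cantor sets}\label{cantor}

For $0\le\alpha<1$ and $j_0\ge1$, let $F$ be the set of integers $j\ge j_0$ such that the fractional part of $\sqrt j$ is less than $\alpha$. It has density $\alpha$, and $F\cap[1,n]$ is a union of $O(\sqrt n)$ intervals of integers.

Our first set works for every value of $V$.

\begin{Lemma}\label{cantorA}
Let $0\le\alpha<1$ and $\epsilon>0$. There are a compact set $\cC\subset[0,\epsilon]$ with $\dim_H\cC\ge\alpha$, a set $\cI$ of density $\alpha$, and Borel maps $f_\ell:\dR\to\dR$ equal to the identity for $\ell\in\cI$, with the following property. If $x\in\cC$ and $\pi^\ell(y_\ell-x)^2=o(\ell)$, then $\pi^\ell(f_\ell(y_\ell)-x)^2\to0$ along $\ell\notin\cI$.
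\end{Lemma}

\begin{pf}
Take $j_0$ large and $\cC=\{\sum_{j\in F}\omega_j2^{-j}:\omega_j\in\{0,1\}\}$. With independent fair digits, intervals of length $2^{-n}$ have mass at most $2^{-\alpha n+o(n)}$. The mass distribution principle gives $\dim_H\cC\ge\alpha$.

Let $j_\ell=\lfloor(\ell/2)\log_2\pi\rfloor$ and $k_\ell=\lceil\log_2\ell\rceil$. Let $\cI$ be the set of $\ell$ such that $[j_\ell-k_\ell,j_\ell+k_\ell]$ meets $F$. Then $|\cI\cap[1,n]|=\alpha n+O(\sqrt n\log n)$. For $\ell\notin\cI$, let $f_\ell$ round to the nearest multiple of $2^{k_\ell-j_\ell}$.

For such an $\ell$, the point $x$ is within $2^{-j_\ell-k_\ell}$ of one of these multiples, and $|y_\ell-x|=o(2^{k_\ell-j_\ell})$. For large $\ell$, $f_\ell(y_\ell)$ is therefore this multiple, and $\pi^\ell(f_\ell(y_\ell)-x)^2=O(\ell^{-2})$.
\end{pf}

The second set is tuned to one value $v$ of $V$. It has additional digits which are rarely equal to $1$, and each of them becomes readable just in time for a new generation. The underlying threshold effect for sparse two-point laws is well known \cite{DJHS}.

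\begin{Lemma}\label{cantorB}
Let $\kappa_\pi<\kappa<1$. There is $h>0$ such that the following holds for every $\alpha_0<1$, every integer $m\ge m_0(\kappa,\alpha_0)$ and every $\alpha\in[0,\alpha_0]$. There is a continuous function $\varphi$ on $(0,\infty)$ and, for all $v,\epsilon>0$, there are a compact set $\cC\subset[0,\epsilon]$ and Borel maps $f_\ell$, such that
\begin{equation}\label{tradeoff}
\dim_H\cC\ge\alpha+(1-\alpha)\frac hm,\qquad\varphi(1)\le\alpha+(1-\alpha)\frac{\kappa h}m .
\end{equation}
Moreover, if $x\in\cC$ and $\zeta_\ell=\sqrt{v\pi^\ell}(y_\ell-x)$ is $\varsigma$-normal, then
\begin{equation}\label{cost}
\limsup_{n\to\infty}\frac1n\sum_{\ell=1}^nv\pi^\ell(f_\ell(y_\ell)-x)^2\le\varphi(\varsigma)\qquad\text{a.s.\ on }\nex .
\end{equation}
\end{Lemma}

\begin{pf}
Choose $\eta\in(0,1/3)$ with $\kappa_\pi<\kappa(1-3\eta)^3$. For a large $A$, to be fixed below, set
\[
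p=e^{-(1-3\eta)^2A^2/2},\qquad h=\frac{(1-3\eta)^3pA^2}{\log\pi},\qquad B=\pi^{m/2},\qquad w_j=\frac{AB^{-j}}{\sqrt v}.
\]
We take $m$ so large that $B\ge2/\eta$. In particular $B>6$.

\emph{Step 1: the set.} Consider independent digits $\omega_j$. They are $0$ for $j<j_0$, uniform on $\{0,\dots,\lfloor B\rfloor-1\}$ for $j\in F$, and Bernoulli with parameter $p$ otherwise. Put $x=\sum_j\omega_jw_j$ and $x_j=\sum_{i\le j}\omega_iw_i$, and let $\cC_j$ be the set of possible values of $x_j$. All digits are at most $B-1$. Hence $0\le x-x_j\le w_j$, and distinct strings of length $j$ give values of $x_j$ at least $w_j$ apart.

By Egorov's theorem, there is a compact set of digit sequences, of positive probability, on which the frequency of ones outside $F$ converges uniformly to $p$. Let $\cC$ be its image. It lies in $[0,\epsilon]$ if $j_0$ is large. A cylinder of length $j$ meeting this compact set has probability at most
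\[
\exp\big(-j\big[\alpha\log\lfloor B\rfloor+(1-\alpha)p\log(1/p)\big]+o(j)\big).
\]
An interval of length $w_j$ meets the images of at most three cylinders of length $j$. The mass distribution principle gives
\[
\dim_H\cC\ge\alpha\frac{\log\lfloor B\rfloor}{\log B}+\frac{1-\alpha}{1-3\eta}\,\frac hm .
\]
Since $1-\log\lfloor B\rfloor/\log B=o(1/m)$, the first part of (\ref{tradeoff}) holds for large $m$, uniformly in $\alpha\le\alpha_0$.

\emph{Step 2: the maps.} Call $j$ \emph{sparse} if $j\ge j_0$ and none of $j,j+1,j+2$ is in $F$. Sparse integers have density $1-\alpha$. Write $\ell=jm+k$ with $0\le k<m$. If $j$ is not sparse, let $f_\ell(y)=y$. Otherwise, let $u$ be the smallest of the points of $\cC_{j-1}$ nearest to $y$, and set
\[
f_\ell(y)=u+w_j\ind{y-u>(1-\eta)w_j}.
\]

Fix $x\in\cC$, a digit sequence for it in the compact set, and a sparse $j$. Set $A_k=A\pi^{k/2}=\sqrt{v\pi^\ell}\,w_j$. One has
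\begin{equation}\label{tail}
0\le x-x_j\le(\omega_{j+1}+2/B)w_{j+1}\le\eta w_j .
\end{equation}
If $|\zeta_\ell|<A_k$, then $|y_\ell-x_{j-1}|\le3w_j<w_{j-1}/2$, so that $u=x_{j-1}$. Consequently $f_\ell(y_\ell)=x_j$ in each of the two cases
\[
\omega_j=0,\ |\zeta_\ell|<(1-2\eta)A_k\qquad\text{and}\qquad\omega_j=1,\ |\zeta_\ell|<\eta A_k .
\]
Outside these cases, $|\zeta_\ell|\ge\eta A_k$, and
\[
|f_\ell(y_\ell)-x|\le w_j+|x_{j-1}-y_\ell|+|y_\ell-x|\le3w_j+2|y_\ell-x|\le\frac5\eta|y_\ell-x| .
\]
Together with (\ref{tail}), this gives
\begin{multline*}
v\pi^\ell(f_\ell(y_\ell)-x)^2\le(\omega_{j+1}+8/B)A^2\pi^{k-m}\\
+\frac{25}{\eta^2}\zeta_\ell^2\big(\ind{|\zeta_\ell|\ge(1-2\eta)A_k}+\omega_j\ind{|\zeta_\ell|\ge\eta A_k}\big).
\end{multline*}

\emph{Step 3: averaging.} The digits of $x$ are deterministic, and both $\omega_j$ and $\omega_{j+1}$ have asymptotic mean $p$ along the sparse $j$. By (\ref{normal}), inequality (\ref{cost}) holds with
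\begin{multline*}
\varphi(\varsigma)=\alpha\varsigma^2+\frac{1-\alpha}m\Big[\frac{(p+8/B)A^2}{\pi-1}\\
+\frac{25}{\eta^2}\sum_{k=0}^{m-1}\Big(\Upsilon_\varsigma\big((1-2\eta)A_k\big)+p\Upsilon_\varsigma(\eta A_k)\Big)\Big].
\end{multline*}
As $u\to\infty$, one has $\sum_{k\ge0}\Upsilon_1(u\pi^{k/2})=O(ue^{-u^2/2})$. For $\varsigma=1$, the last sum in $\varphi$ is therefore $o(p)$ as $A\to\infty$, uniformly in $m$. By the choice of $\eta$, the ratio of $pA^2/(\pi-1)$ to $\kappa h$ is a constant smaller than $1$. Fix $A$ large, and then take $m$ large. The bracket is then at most $\kappa h$ for $\varsigma=1$, which completes the proof of (\ref{tradeoff}).
\end{pf}

\section{Proof of the main results}\label{proofs}

\subsection{The attainable constant}

\begin{pf}[Proof of Theorem~\ref{thGLS}]
The limit of $Q_n(\check\theta)$ is given by Corollary~\ref{corGLS}. For least squares, apply Lemma~\ref{weighted} to $M_n=\sum_{k\in\dT_{n-1}}\Phi_k\Omega_k(0)\beps_k$. The diagonal blocks of its matrix $\Gamma$ are $\sigma^2L^0$ and $\sigma^2L^1$. Since $\widehat\theta_n-\theta=(\Sigma^{-1}+o(1))M_n/t_n$, the limit is $\tr(\Sigma^{-1}\Gamma)=4\sigma^2$.

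As $\Omega_k(0)C\Omega_k(r)=\sigma^2\Omega_k(0)$, the normalized increasing process of the pair $(M_n,N_n)$ converges to
\[
\begin{pmatrix}\Gamma&\Sigma\\\Sigma&J\end{pmatrix}\ge0 .
\]
Hence $\Sigma J^{-1}\Sigma\le\Gamma$, and $\Lambda_\theta(4)\le4\sigma^2$. Equality holds if $\rho=0$, as then $J^{-1}\Sigma=\sigma^2I_4$, and if $\pi=2$, as then $J^{-1}\Sigma=C\otimes I_2$.

The eigenvalues of $\Psi(r)$ are $r/(1-r)$ and $-r/(1+r)$, and one of them is nonpositive. Thus $\sigma^2J\le\Sigma$ on a plane. By the min-max principle, $\lambda_3\ge\sigma^2$, so that $\Lambda_\theta(4)>2\sigma^2$.

Finally, take $p^{(i)}(1,1)=x\in(0,1)$ and $p^{(i)}(1,0)=p^{(i)}(0,1)=(1-x)/2$ for both types. Then $\pi=1+x$. The formulas of \cite[Section~6]{SGM} give $L^0=L^1$ and $L^{0,1}=yL^0$, with $y=2x/(1+x)$. Therefore
\[
\Lambda_\theta(4)=2\sigma^2\Big[\Big(1+\frac{yr}{1-r}\Big)^{-1}+\Big(1-\frac{yr}{1+r}\Big)^{-1}\Big].
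\]
This tends to $2\sigma^2$ when $r\to1$ and then $x\to0$.
\end{pf}

\subsection{The lower bounds}

\begin{pf}[Proof of Theorem~\ref{thlow}]
Apply Proposition~\ref{propdet} to the estimators $A\tilde\theta_n+(I_4-A)\check\theta_n$, for all $4\times4$ matrices $A$ with rational entries. Fix $\theta$ outside the union of their exceptional sets. Fix an outcome in $\nex$ for which all these conclusions hold, as well as Corollary~\ref{corGLS} with $g=1$.

We may assume that $\liminf Q_n(\tilde\theta)$ is finite. Choose a subsequence achieving it along which the empirical second moment matrix of the vectors $(e_\ell,\check e_\ell)\in\dR^8$ converges. Let $E^A$ be the resulting limit for $Ae_\ell+(I_4-A)\check e_\ell$. It is continuous in $A$, so
\[
\det\big(I_4+(\pi-1)E^AJ\big)\ge\pi^s\qquad\text{for every real matrix }A.
\]

Take $R$ as in (\ref{R}) with $\theta_*=\theta$, and let $u_1,\dots,u_4$ be the diagonal entries of $RE^{I_4}R^t$. Then $\liminf Q_n(\tilde\theta)=\sum\lambda_iu_i$. Choose $A=R^{-1}\diag(\ind{u_i\le1})R$. Since $RJ^{-1}R^t=I_4$, the diagonal entries of $RE^AR^t$ are $\min(u_i,1)$. Hadamard's inequality yields
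\[
\prod_{i=1}^4\big(1+(\pi-1)\min(u_i,1)\big)\ge\pi^s .
\]
Write the $i$-th factor as $\pi^{s_i}$. Then $s_i\in[0,1]$, $\sum s_i\ge s$ and $u_i\ge(\pi^{s_i}-1)/(\pi-1)$. Hence $\sum\lambda_iu_i\ge\underline\Lambda_\theta(s)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thdim}(i)]
The case $s=4$ is trivial. Let $s<s'<4$ and $\theta_*\in\Theta$. Choose an integer $m$ and a level $\tau$ so large that, with $\beta=\pi^{1/m}$,
\begin{equation}\label{choice}
\beta^6\Lambda_*(s)+\beta\epsilon(\tau)<\Lambda_*(s').
\end{equation}
Packing dimension is countably stable and is bounded by upper box dimension \cite[Chapter~5]{Mat}. It is therefore enough to cover $S(\tilde\theta,s)\cap\cU_\beta$ by countably many sets of upper box dimension at most $s'$.

\emph{Step 1: a fine grid of sample sizes.} Take $v$ from Lemma~\ref{support} and set $\gamma_k=v\beta^k$. The events
\[
\cB_j=\{\gamma_{j-1}<V<\gamma_j\},\qquad1\le j\le m,
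\]
all have positive probability. Define
\[
T_{\ell,j}=\min\big(\tau,\gamma_{m\ell+j+1}\|\tilde\theta_\ell-\theta\|_{\Sigma_*}^2\big)+\tau\ind{J_\ell\not\le\gamma_{m\ell+j+1}J_*},
\]
\[
F_n(\theta)=\frac1{nm}\sum_{\ell=1}^n\sum_{j=1}^m\dE_\theta[T_{\ell,j}|\cB_j].
\]
Let $\theta\in S(\tilde\theta,s)\cap\cU_\beta$. Almost surely on $\cB_j$, for large $\ell$, one has $\gamma_{m\ell+j-1}<t_\ell<\gamma_{m\ell+j}$ and $J_\ell\le\beta t_\ell J_*$. Hence $T_{\ell,j}\le\beta^3t_\ell\|\tilde\theta_\ell-\theta\|_\Sigma^2$ for large $\ell$. Since $T_{\ell,j}\le2\tau$, the reverse Fatou lemma gives
\[
\limsup_{n\to\infty}F_n(\theta)\le\beta^3\Lambda_\theta(s)\le\beta^5\Lambda_*(s).
\]
By (\ref{choice}), $\theta$ belongs to one of the sets
\[
S_{n_0}=\big\{\theta\in\cU_\beta:\ \beta\big(F_n(\theta)+\epsilon(\tau)\big)\le\Lambda_*(s')\text{ for all }n\ge n_0\big\}.
\]

\emph{Step 2: a bound on mutual information.} Let $\mu$ be a finitely supported law on $S_{n_0}$, and let $n\ge n_0$. Put $\psi(\gamma)=\gamma\tr(DM_\mu(\gamma))$. By monotonicity of the Bayes risk, $\psi\le\beta\psi(\gamma_k)$ on $[\gamma_k,\gamma_{k+1}]$. The indices $m\ell+j+1$ run through $nm$ consecutive integers, starting at $m+2$. With $\gamma'=\gamma_{m+2}$, Lemma~\ref{compare} therefore gives
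\[
\frac1{n\log\pi}\int_{\gamma'}^{\gamma'\pi^n}\psi(\gamma)\frac{d\gamma}\gamma\le\beta\Big(\int F_n\,d\mu+\epsilon(\tau)\Big)\le\Lambda_*(s').
\]
The diagonal entries of $\gamma M_\mu(\gamma)$ lie in $[0,1]$, so $\psi(\gamma)\ge\Lambda_*(\gamma\tr M_\mu(\gamma))$. As $\Lambda_*$ is convex and strictly increasing, Jensen's inequality yields
\[
\int_{\gamma'}^{\gamma'\pi^n}\tr M_\mu(\gamma)\,d\gamma\le s'n\log\pi .
\]
Let $I(\gamma)$ be the mutual information between $\theta\sim\mu$ and $R\theta+\gamma^{-1/2}\chi$. The formula of Guo, Shamai and Verd\'u \cite[Theorem~2]{GSV}, valid for every square integrable input, states that $I'(\gamma)=\frac12\tr M_\mu(\gamma)$. Thus
\begin{equation}\label{info}
2I(\gamma'\pi^n)\le s'n\log\pi+\gamma'\operatorname{diam}(R\,\cU_\beta)^2 .
\end{equation}

\emph{Step 3: counting points.} Let $\nu_n$ be the largest cardinality of a subset of $S_{n_0}$ whose image under $R$ is $n\pi^{-n/2}$-separated. Take $\mu$ uniform on such a subset. For $\gamma=\gamma'\pi^n$, nearest-point decoding fails with probability at most $\dP(\|\chi\|\ge n\sqrt{\gamma'}/2)$, which tends to $0$. By Fano's inequality,
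\[
I(\gamma'\pi^n)\ge(1-o(1))\log\nu_n-\log2 .
\]
With (\ref{info}), this gives $\limsup\log\nu_n/\log(\pi^{n/2}/n)\le s'$. Consecutive scales $n\pi^{-n/2}$ have bounded ratios, so $S_{n_0}$ has upper box dimension at most $s'$.
\end{pf}

\subsection{The superefficient estimators}

Both remaining proofs use the same embedding. Fix $\theta_*$, $R$ and $\cU_\beta$ as in Section~\ref{local}, and $i\in\{0,1,2,3\}$. Given $\cC\subset[0,\epsilon]$ and maps $f_\ell$, set
\[
\cK=\theta_*+R^{-1}\big([0,\epsilon]^i\times\cC\times\{0\}^{3-i}\big).
\]
We take $\epsilon$ so small that $\cK\subset\cU_\beta$. By \cite[Theorem~8.10]{Mat}, $\dim_H\cK\ge i+\dim_H\cC$. With $y_\ell=R(\check\theta_\ell-\theta_*)$, define
\begin{equation}\label{embed}
\tilde\theta_\ell=\theta_*+R^{-1}\big(y_\ell^1,\dots,y_\ell^i,f_\ell(y_\ell^{i+1}),0,\dots,0\big)^t .
\end{equation}
Let $\theta\in\cK$ and $x=R(\theta-\theta_*)$. Then $\sqrt{t_\ell}(y_\ell-x)=R\check e_\ell$, and the diagonal entries of $RJ^{-1}R^t$ lie in $(\beta^{-1},\beta)$. By Corollary~\ref{corGLS}, a.s.\ on $\nex$,
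\begin{equation}\label{embedcost}
\limsup_{n\to\infty}Q_n(\tilde\theta)\le\beta^2\sum_{k=1}^i\lambda_k^*+\beta\lambda_{i+1}^*\limsup_{n\to\infty}\frac1n\sum_{\ell=1}^nt_\ell\big(f_\ell(y_\ell^{i+1})-x^{i+1}\big)^2 .
\end{equation}

\begin{pf}[Proof of Theorem~\ref{thdim}(ii)]
Let $0<s<s'\le4$. Write $s=i+\alpha$ with $0\le\alpha<1$, take $\beta^4=s'/s$, and use the set and maps of Lemma~\ref{cantorA}. By that lemma and Corollary~\ref{corGLS} with $g_\ell=\ind{\ell\in\cI}$, the last upper limit in (\ref{embedcost}) is at most $\beta\alpha$. Hence $\dim_H\cK\ge s$ and, for $\theta\in\cK$,
\[
\limsup_{n\to\infty}Q_n(\tilde\theta)\le\beta^2\Lambda_*(s)\le\beta^4\Lambda_\theta(s)\le\Lambda_\theta(s')\qquad\text{a.s.\ on }\nex .
\]
The last inequality holds because $\Lambda_\theta$ is convex and vanishes at $0$.

Now enumerate the rational pairs $0<s_m<s_m'\le4$. For the $m$-th pair, carry out this construction at $\theta_*=(3m,1/2,0,1/2)^t$. The resulting compact sets $\cK_m$ are at distance at least $1$ from each other, so their union is closed. At time $\ell\ge3$, use the $m$-th estimator if $\check\theta_\ell$ is within $1/\ell$ of $\cK_m$, and use $\check\theta_\ell$ if there is no such $m$.

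On $\nex$, one has $\|\check\theta_\ell-\theta\|=o(1/\ell)$ a.s. The combined estimator thus eventually agrees with the $m$-th one if $\theta\in\cK_m$, and with $\check\theta$ if $\theta$ is in none of the sets. Therefore $S(\tilde\theta,4)=\Theta$, and $S(\tilde\theta,s)\supset\cK_m$ whenever $s_m'\le s$. This gives $\dim_HS(\tilde\theta,s)\ge s$, and (i) gives the reverse inequality for $\dim_P$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thres}]
Write $s=i+\alpha_0$ with $0<\alpha_0<1$. Fix $\theta_*\in\Theta$, $\kappa\in(\kappa_\pi,1)$ and a point $v>0$ of the support of $V$. In Lemma~\ref{cantorB}, take $m\ge m_0$ with $h/m<\alpha_0$, and define $\alpha\in(0,\alpha_0)$ by
\[
\alpha+(1-\alpha)\sqrt\kappa\,h/m=\alpha_0 .
\]
By (\ref{tradeoff}), $\varphi(1)<\alpha_0<\dim_H\cC$. In particular $\dim_H\cK>s$.

The event $\cB=\{\beta^{-1}<V/v<\beta\}$ has positive probability, and probability $1$ if $\pi=2$. Let $\theta\in\cK$. By Lemma~\ref{asclt}, the sequence $\sqrt{v\pi^\ell}(y_\ell^{i+1}-x^{i+1})$ is $\varsigma$-normal, with $\beta^{-1}\le\varsigma\le\beta$ on $\cB$. Inequalities (\ref{cost}) and (\ref{embedcost}) show that the estimator (\ref{embed}) satisfies the conclusion of the theorem with
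\[
\kappa(s)=\frac{\beta^4}{\Lambda_*(s)}\Big(\sum_{k=1}^i\lambda_k^*+\lambda_{i+1}^*\max_{\beta^{-1}\le\varsigma\le\beta}\varphi(\varsigma)\Big).
\]
The function $\varphi$ does not depend on $\beta$. As $\beta\to1$, this expression tends to $\Lambda_*(i+\varphi(1))/\Lambda_*(s)<1$, so it suffices to take $\beta$ close to $1$.

For small $s$, take instead $\alpha=0$, and let $m$ be the largest integer smaller than $h/s$. Then $\dim_H\cC>s$. The above limit is now $\varphi(1)/s\le\kappa h/(ms)$, and this bound tends to $\kappa$ as $s\to0$. Since $\kappa>\kappa_\pi$ is arbitrary, one can choose $\kappa(s)\to\kappa_\pi$.
\end{pf}

\end{document}
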